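# Expected Test Loss Landscapes from a Dimension-Free Number of Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem behind Generalization-Aware Minimization (GAM) states that, under rotation invariance, the expected test loss is a spectral rescaling of a quadratic training loss. Its hypotheses force the training and test minimizers to coincide, and it does not identify the rescaling. We prove a quantitative version for every bounded rotation-invariant prior, with arbitrary dependence between curvature and minimizer. For Gaussian landscape noise and for Gaussian least squares, degree-$T$ polynomials in the training Hessian reproduce the expected test gradient with mean squared error $O(\log T/T)$, uniformly in the dimension and the prior. For Gaussian noise we show that this rate is optimal up to the logarithm. In that model we also give an explicit formula, free of the prior, that approximates the whole expected landscape uniformly on the unit ball. It consists of an elementwise rescaling and a low-rank correction.

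## 1 Introduction

A learner sees a training loss but is judged on a test loss. The paper *Generalization Aware Minimization* (henceforth [GAM]) asks what the first reveals about the second. For quadratic losses, its Theorem 1 says that the posterior mean of the test loss keeps the minimizer and Hessian eigenvectors of the training loss, while an unspecified map $D$ changes the eigenvalues. Its Theorem 2 assumes that $D$ is elementwise and continuous, and concludes that finitely many SAM-like perturbations approximate the expected test gradient.

Three questions remain. First, the independence and exchangeability hypotheses of that theorem, together with unbiasedness, make the training minimizer equal to the test minimizer (Appendix D). What happens when the model can overfit? Second, is the rescaling really elementwise, and what is it? Third, how many perturbations are needed?

In this work, we answer these questions in two standard noise models. Some noise model is necessary, since the hypotheses of [GAM] alone admit no uniform rate (Appendix D). We make three contributions:

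- **Polynomial Rescaling:** Without independence, exchangeability or spectral regularity, the expected test gradient is given by polynomial filters of degree below $T$, up to mean squared error $O(\log T/T)$.
- **Explicit Landscape:** For Gaussian noise, a single formula approximates the expected test loss under every prior, with the Hessian controlled in operator norm.
- **Lower Bound:** For Gaussian noise, no combination of the first $T$ perturbation directions has worst-case squared error $o(1/T)$.

## 2 Related Work

### 2.1 Perturbative Optimizers and Spectral Filters

SAM (Foret et al., 2021) evaluates the gradient after one perturbation, and [GAM] uses several. On a quadratic, these perturbations span a Krylov space. Lu, Goodhill and Hu (2026) fit regression estimators in such spaces, and approach the best spectral filter geometrically fast when that filter is analytic. Lecoiu, Mukherjee and Sur (2026) identify the best filter for spiked covariances. These works study the risk of one estimator within the spectral class. Our target is the entire posterior mean landscape, and we assume no smoothness of a limiting filter.

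### 2.2 Rotation-Invariant Matrix Estimation

When only the Hessian is observed, the limiting rescaling is due to Ledoit and Péché (2011) for sample covariances and to Bun et al. (2016) for additive noise. The function $f$ in Theorem 2 is the latter formula. Maillard et al. (2022) and Pourkamali, Barbier and Macris (2023) study its Bayes optimality in normalized Frobenius loss. Lin and Pan (2024) give rates for eigenvector overlaps under spectral regularity conditions.

The closest work is Semerjian (2024), who finds the best polynomial denoiser of fixed degree as the dimension grows, and then lets the degree grow. Our bounds hold in finite dimension with a rate that is uniform over priors. They include the gradient, which breaks the common eigenbasis, and Theorem 2 holds in operator norm, outliers included.

## 3 The Expected Test Loss Landscape

### 3.1 Problem Setup and Notation

We write the test loss as
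$$L(\theta)=L(0)+g^T\theta+\tfrac12\theta^TM\theta=\tfrac12(e_0+\theta)^TH(e_0+\theta),\qquad H=\begin{pmatrix}2L(0)&g^T\\ g&M\end{pmatrix},$$
identifying $\mathbb R^d$ with $e_0^\perp\subset\mathbb R^{d+1}$. Tildes denote the same objects for the training loss. Bars denote posterior means, so $\bar L(\theta)=\mathbb E[L(\theta)\mid\tilde L]$. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

The prior is any law of $H$ that is invariant under orthogonal transformations of $\theta$. Fix $\kappa\ge1$ and assume $d\le\kappa n$. We consider two models.

- **(G) Gaussian noise.** Here $\|H\|\le1$ and $\tilde H=H+W$. The symmetric matrix $W$ is independent of $H$, with independent entries $W_{ij}\sim N(0,(1+\delta_{ij})/n)$ for $i\le j$.
- **(S) Least squares.** Here $\kappa^{-1}I\preceq H\preceq I$ and $\tilde L(\theta)=\frac1{2n}\sum_{i\le n}(x_i^T\theta-y_i)^2$, where the vectors $(-y_i,x_i)$ are i.i.d. $N(0,H)$ given $H$.

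Constants $C,c>0$ depend only on $\kappa$. Let
$$\mathcal K_T=\operatorname{span}\{\tilde g,\tilde M\tilde g,\dots,\tilde M^{T-1}\tilde g\},\qquad\mathcal K_0=\{0\}.$$
This is the span of the first $T$ perturbation directions of GAM at the origin. Gradient descent, SAM and GAM, run on $\tilde L$ from the origin, stay in $\mathcal K_k$ during their first $k$ gradient evaluations. Gram–Schmidt produces the orthonormal Lanczos vectors $q_l=\pi_l(\tilde M)\tilde g$, where $\pi_l$ is a polynomial of degree $l-1$.

### 3.2 The Rescaling Is a Low-Degree Polynomial

We first show that the elementwise structure assumed in [GAM] holds approximately, at a rate common to all priors.

**Theorem 1.** *Assume (G) or (S), and let $2\le T\le\sqrt n$.*

*(a) There is a polynomial $p$ of degree below $T$, depending on the prior and on $\tilde L$, such that*
$$\frac1d\,\mathbb E\|\bar M-p(\tilde M)\|_F^2\le C\,\frac{\log T}{T}.$$

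*(b) For every $0\le k\le T$,*
$$\mathbb E\sup_{\theta\in\mathcal K_k,\ |\theta|\le1}\operatorname{dist}\big(\nabla\bar L(\theta),\mathcal K_{k+T}\big)^2\le C(k+1)\frac{\log T}{T}.$$

*In particular, there are two such polynomials $p,p_0$ for which every fixed $\theta$ satisfies*
$$\mathbb E\big|\nabla\bar L(\theta)-p(\tilde M)\theta-p_0(\tilde M)\tilde g\big|^2\le C(1+|\theta|^2)\frac{\log T}{T}.\tag{1}$$

Appendix A contains the proof. The posterior variance of the score of a rotation is nonnegative. This forces an approximate monotonicity across spectral windows, so the oscillations within the windows have bounded sum. A Cramér–Rao argument turns this bound into polynomial approximation.

Part (b) covers the data-dependent points that an optimizer visits. The second polynomial in (1) allows the minimizer to move. The gradient formula in [GAM] has a single filter and always vanishes at the training minimizer.

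### 3.3 One Formula Gives the Landscape for Every Prior

In model (G) we can identify the landscape itself. Set $\eta=T^{-2/5}$, and fix a smooth even function $\chi$ supported in $[-1,1]$ with $\int\chi^2=1$. With $\lambda_1,\dots,\lambda_d$ the eigenvalues of $\tilde M$, put
$$f(x)=x-\frac2n\sum_j\frac{x-\lambda_j}{(x-\lambda_j)^2+\eta^2},\qquad\Gamma(x)=\frac{1-(\chi*\chi)(x/\eta)}{x},\quad\Gamma(0)=0.$$
Let $\hat g$ be the projection onto the unit ball of
$$g^\circ=\tilde g-\sum_{l\le\min(T,d)}\frac{\operatorname{tr}\pi_l(\tilde M)}{n}\,q_l.$$
In an eigenbasis of $\tilde M$, define
$$\hat M_{ij}=f(\lambda_i)\delta_{ij}+\Gamma(\lambda_i-\lambda_j)(\hat g_i\tilde g_j-\tilde g_i\hat g_j).$$
The landscape $\hat L(\theta)=\tilde L(0)+\hat g^T\theta+\frac12\theta^T\hat M\theta$ does not involve the prior.

**Theorem 2.** *Assume (G), and let $2\le T\le n^{1/6}$. Then $\mathbb E|\bar g-\hat g|^2\le C\log T/T$, and*
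$$\mathbb E\|\bar M-\hat M\|+\mathbb E\sup_{|\theta|\le1}|\bar L(\theta)-\hat L(\theta)|\le CT^{-1/15}.$$
*The same bound holds with $\hat M$ replaced by a prior-free matrix $p(\tilde M)+R$, where $\deg p<T$ and $R$ is symmetric with range in $\mathcal K_{2T}$.*

The proof, in Appendix B, treats nearby eigenvalues by a change of measure. It treats distant eigenvalues through the exact identity
$$\tilde M\bar M-\bar M\tilde M=\bar g\tilde g^T-\tilde g\bar g^T.\tag{2}$$
This identity also explains the correction $R$. In model (G), the two Hessians share an eigenbasis if and only if $\bar g$ is a multiple of $\tilde g$.

### 3.4 The Number of Perturbations Is Nearly Optimal

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. For every $T\ge1$ and all sufficiently large $n$, there are $d\le n$ and an invariant prior in model (G) such that*
$$\mathbb E\operatorname{dist}\big(\nabla\bar L(0),\mathcal K_T\big)^2\ge c/T.$$

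Appendix C constructs a prior, with $d/n$ of order $1/T$, whose optimal filter oscillates more than $T$ times. So in model (G), the rate in (1) can be improved by at most the logarithm.

## 4 Discussion

The rescaling principle of [GAM] survives overfitting once it is given a second filter and a low-rank correction. The number of perturbations then depends on the accuracy sought, and not on the dimension or the prior.

Our results concern quadratic losses and bounded priors. The explicit uniform formula and the lower bound are proved only in model (G), and we do not claim that the exponent $1/15$ is sharp. Extending Theorem 2 to least squares and removing the logarithm from Theorem 1 remain open.

## A Proof of Theorem 1

Standard Gaussian norm bounds give $\mathbb E\|\tilde H-H\|^2\le Cd/n$, and a constant $\beta\ge1$ with $\mathbb P(\|\tilde H\|>\beta)\le Ce^{-n}$. Since $\|\bar H\|\le1$, we may discard that event and assume that $T$ exceeds a large constant. Set
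$$r=\lceil20\log_2T\rceil,\qquad\delta=2^{-r}\le T^{-20},\qquad\varepsilon=32\beta r/T.$$
Thus $\varepsilon\asymp\log T/T$ and $T/n\le\varepsilon$. We write $\langle\cdot\rangle$ for posterior expectation.

### A.1 Rotation identities

In both models the posterior is proportional to $\exp(\frac n2\operatorname{tr}A\tilde H)$ times an invariant measure. Here $A=H$ in (G) and $A=-H^{-1}$ in (S), so $\|A\|\le\kappa$.

Let $\Omega$ be antisymmetric with $\Omega e_0=0$, and put $s=\frac n2\operatorname{tr}([\Omega,A]\tilde H)$. Let $G(H)$ be a bounded matrix function that is equivariant under conjugation by $e^{t\Omega}$. Substitute $e^{t\Omega}He^{-t\Omega}$ for $H$ in the posterior integrals and differentiate at $t=0$. This gives the usual score identities
$$\langle s\rangle=0,\qquad\langle s^2\rangle=\tfrac n2\operatorname{tr}([\Omega,\bar A][\Omega,\tilde H]),\qquad[\Omega,\bar G]=-\langle Gs\rangle.\tag{3}$$
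In model (G), the first identity says that the lower right block of $[\bar H,\tilde H]$ vanishes, which is (2).

### A.2 Spectral windows

Let $E\subset\mathbb R^d$ be a subspace, $q\in E$ a unit vector, and $B$ a symmetric operator on $E$, extended by zero. Call $(E,B,q)$ *admissible* if
$$\|B\|\le\beta\quad\text{and}\quad|(\tilde H-B)u|\le\beta|q^Tu|\ \text{ for all }u\in E.$$

Fix such a triple. Consider the windows $[(i-1)\varepsilon,(i+1)\varepsilon]$ that meet $[-\beta,\beta]$. There are at most $CT/r$ of them. Let $E_i\subset E$ be the corresponding spectral subspace of $B$, with projection $\Pi_i$ and dimension $m_i$. Put
$$Z_i=\frac{B-i\varepsilon}{2\varepsilon},\qquad N_i(u)=\sup_{l\ge0}|q^TZ_i^lu|\ \ (u\in E_i),\qquad F_i=E_i\cap\{q,Bq,\dots,B^{r-1}q\}^\perp.$$
Since $Z_i$ has norm at most $1/2$ on $E_i$, unit vectors in $F_i$ satisfy $N_i\le\delta$.

**Lemma 1.** *There are $J_i\ge0$ with $\sum_iJ_i\le8\kappa$ such that the following holds. Let $u,v\in E_i$ be orthogonal, with $|u|=1$, $|v|\le1$ and $N_i(u),N_i(v)\le\delta$. Then for $\Omega=uv^T-vu^T$,*
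$$\langle s^2\rangle\le Cn\varepsilon\,(J_i|v|^2+T\delta).$$

*Proof.* Write $X_{uv}=u^TXv$. For any orthogonal $u,v\in E$, the quantity $\Phi(u,v)=\frac12\operatorname{tr}([\Omega,\bar A][\Omega,B])$ expands as
$$|v|^2(\bar AB)_{uu}+|u|^2(\bar AB)_{vv}-\bar A_{uu}B_{vv}-\bar A_{vv}B_{uu}+2\bar A_{uv}B_{uv}.\tag{4}$$
It is unchanged when scalars are added to $\bar A$ or $B$. By (3) and admissibility,
$$\big|\langle s^2\rangle/n-\Phi(u,v)\big|\le C\big(|q^Tu||v|+|q^Tv||u|\big).\tag{5}$$

Take unit vectors $u\in E_i$ and $v\in E_{i'}$ with $i'\ge i+4$, and let $x=(i+i')\varepsilon/2$. For $t\ge0$ put $u_t=e^{t(B-x)}u$ and $v_t=e^{-t(B-x)}v$. Both have norm at most $e^{-t\varepsilon}$. Expanding $e^{2t\varepsilon Z_i}$ and using $x-i\varepsilon\ge2\varepsilon$ gives $|q^Tu_t|\le N_i(u)$. Likewise $|q^Tv_t|\le N_{i'}(v)$.

The windows are disjoint, so $u_t^Tv_t=u_t^TBv_t=0$. Hence (4), (5) and $\langle s^2\rangle\ge0$ give
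$$\frac{d}{dt}\Big(|v_t|^2\bar A_{u_tu_t}-|u_t|^2\bar A_{v_tv_t}\Big)=2\Phi(u_t,v_t)\ge-Ce^{-t\varepsilon}\big(N_i(u)+N_{i'}(v)\big).$$
Integrating over $[0,\infty)$ yields, with $\Lambda=CT$,
$$\bar A_{uu}-\Lambda N_i(u)\le\bar A_{vv}+\Lambda N_{i'}(v).\tag{6}$$

Over unit $u\in E_i$, define
$$y_i^+=\max\big(\bar A_{uu}-\Lambda N_i(u)\big),\qquad y_i^-=\min\big(\bar A_{uu}+\Lambda N_i(u)\big).$$
Set $J_i=(y_i^+-y_i^-)_+$, with $J_i=0$ if $E_i=\{0\}$. The intervals $[y_i^-,y_i^+]$ of positive length lie in $[-\kappa,\kappa]$. By (6), those with indices congruent modulo 4 have disjoint interiors. Therefore $\sum_iJ_i\le8\kappa$.

With $y_i=(y_i^++y_i^-)/2$, every $w\in E_i$ satisfies
$$|w^T(\bar A-y_i)w|\le J_i|w|^2+\Lambda N_i(w)|w|.$$
By polarization, $|w^T(\bar A-y_i)w'|\le C(J_i+\Lambda N_i(w)+\Lambda N_i(w'))$ for $w,w'\in E_i$ of norm at most one.

Now let $u,v$ be as in the lemma, with $v\ne0$. Evaluate (4) at $(u,v/|v|)$, using $\bar A-y_i$ and $2\varepsilon Z_i$ in place of $\bar A$ and $B$. Since $N_i(Z_iw)\le N_i(w)$, every term is at most $C\varepsilon(J_i+T\delta/|v|)$ in absolute value. Multiply by $|v|^2$ and apply (5). ∎

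Suppose in addition that $u\perp x$ for some vector $x$. Then $u^T[\Omega,\bar G]x=v^T\bar Gx-\bar G_{uu}\,v^Tx$. By (3) and Cauchy–Schwarz,
$$|v^T\bar Gx|\le\|\bar G\||v^Tx|+C\operatorname{sd}(u^TGx)\sqrt{n\varepsilon(J_i|v|^2+T\delta)},\tag{7}$$
where sd is the posterior standard deviation.

Call window $i$ *dense* if $m_i\ge2r+4$. In a dense window, $F_i\cap\{v,x\}^\perp$ has dimension at least $m_i/2$. We will take $u$ to be the best vector in an orthonormal basis of this space.

### A.3 Cutoffs

Let $\phi$ be the convolution of $1_{[-1/2,1/2]}$ with $r+1$ copies of the uniform density on $[-\frac1{2r+2},\frac1{2r+2}]$. The functions $\phi_i(x)=\phi(x/\varepsilon-i)$ form a nonnegative $C^r$ partition of unity supported on the windows, and $\|\phi^{(l)}\|_\infty\le(2r+2)^l$ for $l\le r$. By the Leibniz rule, each function
$$x\mapsto\Big(\frac{x-i\varepsilon}{2\varepsilon}\Big)^l\phi_i(x),\qquad0\le l\le r,\tag{8}$$
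has $r$-th derivative bounded by $(5r/\varepsilon)^r$.

Jackson's theorem (Cheney, 1966, Ch. 4) states that, for $T\ge2r$, any $\psi\in C^r[-\beta,\beta]$ is uniformly within $(\pi\beta/T)^r\|\psi^{(r)}\|_\infty$ of a polynomial of degree below $T$. Since $5\pi/32<1/2$, each function in (8) is within $\delta$ of such a polynomial.

### A.4 Part (a)

If $d\le T$, take $p(x)=x$, which has error at most $Cd/n\le C\varepsilon$. Assume $d>T$. Use the admissible triple $(\mathbb R^d,\tilde M,q_1)$, take $G=H$, and let $\Delta^2=\langle\|H-\tilde H\|^2\rangle$.

In a dense window, take unit vectors $v\in F_i$ and $x\in\mathbb R^d$ with $x\perp v$. We can choose $u$ with $\langle(u^T(H-\tilde H)x)^2\rangle\le2\Delta^2/m_i$. Then (7) gives
$$|v^T\bar Mx|\le\tau_i,\qquad\tau_i^2=C\Delta^2n\varepsilon(J_i+T\delta)/m_i.$$
Apply this to the normalized sum and difference of two extreme eigenvectors of the compression of $\bar M$ to $F_i$. It shows that the extreme eigenvalues differ by at most $2\tau_i$. If $f_i$ is their midpoint, then $|(\bar M-f_i)v|\le2\tau_i$ for every unit $v\in F_i$.

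In the other windows set $f_i=i\varepsilon$. In all windows, $\|(\bar M-f_i)\Pi_i\|\le2(\Delta+\varepsilon)$. Since $F_i$ has codimension at most $r$ in $E_i$,
$$\|(\bar M-f_i)\Pi_i\|_F^2\le C\Delta^2n\varepsilon(J_i+T\delta)+Cr(\Delta^2+\varepsilon^2).$$
Convexity, applied column by column in an eigenbasis of $\tilde M$, gives
$$\Big\|\bar M-\sum_if_i\phi_i(\tilde M)\Big\|_F^2\le\sum_i\|(\bar M-f_i)\Pi_i\|_F^2\le C\big(\Delta^2n\varepsilon+T\Delta^2+T\varepsilon^2\big).$$
Replacing each $\phi_i$ by its polynomial approximation costs $CT\delta$ in operator norm. Divide by $d$ and use $\mathbb E\Delta^2\le Cd/n$ to obtain (a).

### A.5 Part (b)

If $k+T\ge d$, then $d<n$, so $\tilde H$ has a density and $\mathcal K_{k+T}=\mathbb R^d$ almost surely. Assume $k+T<d$. Put $q_0=e_0$ and $V_j=\mathbb Re_0\oplus\mathcal K_j$, so that $\tilde HV_j\subset V_{j+1}$. Let $P_j$ project onto $V_j^\perp$.

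We reveal $\tilde H$ one Lanczos vector at a time, as in Dumitriu and Edelman (2002). For each $j\le k$ this gives an admissible triple $(V_j^\perp,B_j,q_{j+1})$ and vectors $a_j,b_j$ of norm at most one, with three properties.

1. With the data held fixed, $a_j$ and $b_j$ are functions of $H$ that are equivariant under rotations fixing $V_j$ pointwise.
2. For $x\in V_k$, we have $Hx=\sum_{j\le k}a_j\,b_j^Tx$ and $\sum_{j\le k}(b_j^Tx)^2\le|x|^2$.
3. We have $P_ja_j-\sigma_j\zeta_j\in\mathbb Rq_{j+1}$. Given $H$, $V_j$ and $B_j$, the vector $\zeta_j\in V_j^\perp$ is centered Gaussian with covariance at most $I/n$. Either $\sigma_j=1$ or $n\sigma_j^{-2}\sim\chi^2_{n-j}$.

*Construction in (G).* Take $a_j=Hq_j$, $b_j=q_j$, $B_j=P_j\tilde HP_j$, $\zeta_j=-P_jWq_j$ and $\sigma_j=1$. Given $H$ and the previously revealed columns, $W$ compressed to $V_{j-1}^\perp$ is a fresh Gaussian matrix of the same kind. Its column along $q_j$ is independent of its compression to $V_j^\perp$, and this column determines $q_{j+1}$. This proves property 3 and continues the induction. Admissibility follows from $(\tilde H-B_j)u=q_j(q_j^T\tilde Hq_{j+1})(q_{j+1}^Tu)$ for $u\in V_j^\perp$.

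*Construction in (S).* Write $\ell(S,q)=Sq/\sqrt{q^TSq}$. Starting from $H_{-1}=H$ and $B_{-1}=\tilde H$, set
$$a_j=b_j=\ell(H_{j-1},q_j),\quad H_j=H_{j-1}-a_ja_j^T,\quad\tilde a_j=\ell(B_{j-1},q_j),\quad B_j=B_{j-1}-\tilde a_j\tilde a_j^T.$$
These Schur complements are positive semidefinite and vanish on $V_j$, which gives property 2. Property 1 is immediate. By induction, $\tilde a_j\in\operatorname{span}(q_j,q_{j+1})$. Hence $(\tilde H-B_j)u=\tilde a_j\tilde a_j^Tu$ on $V_j^\perp$, which gives admissibility.

Given $H$ and $\tilde a_0,\dots,\tilde a_{j-1}$, suppose that $nB_{j-1}$ is Wishart with covariance $H_{j-1}$ and $n-j$ degrees of freedom. Bartlett's decomposition, which also holds for singular Wishart matrices, says that $nB_j$ is Wishart with covariance $H_j$ and $n-j-1$ degrees of freedom, independently of $\tilde a_j$. It also gives $P_j\tilde a_j=\sigma_j^{-1}P_ja_j-\zeta_j$, with $\zeta_j\sim N(0,H_j/n)$ and $n\sigma_j^{-2}\sim\chi^2_{n-j}$. Since $\tilde a_j$ determines $q_{j+1}$, this proves property 3 and continues the induction.

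*The estimate.* Put $\xi_j=\sigma_j\zeta_j$ and
$$\Theta=\max_{i,j}\frac{n|\Pi_i\xi_j|^2}{m_i+r},$$
where the windows at step $j$ are those of $B_j$. We have $\mathbb P(\chi_m^2>t(m+r))\le e^{-ctr}$ for $t\ge C$, and there are at most $2^r$ pairs $(i,j)$. Also $\mathbb E\max_j\sigma_j^4\le C$. A union bound and Cauchy–Schwarz give $\mathbb E\Theta\le C$.

Fix the data, a vector $x=e_0+\theta\in V_k$ with $|\theta|\le1$, and a unit vector $h\perp V_{k+T}$. Fix $j$, and put
$$G=a_jb_j^T,\qquad\omega_j^2=\langle(b_j^Tx)^2\Theta\rangle,\qquad v_i=\phi_i(B_j)h.$$
Then $\sum_iv_i=h$ and $\sum_i|v_i|^2\le1$. Admissibility gives $B_j^lh=\tilde H^lh\perp V_{k+1}$ for $l<T$. By Section A.3, it follows that $N_i(v_i)\le\delta$ and $|v_i^Tx|\le2\delta$.

In a dense window, every $u\in F_i$ satisfies $u^TGx=(b_j^Tx)(u^T\xi_j)$. So we can choose $u$ with $\langle(u^TGx)^2\rangle\le3\omega_j^2/n$, and (7) gives
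$$|v_i^T\bar Gx|\le C\delta+C\omega_j\sqrt\varepsilon\,\big(\sqrt{J_i}\,|v_i|+\sqrt{T\delta}\big).$$
In any other window, write $P_ja_j=\xi_j+\alpha q_{j+1}$, where $|\alpha|\le1+|\xi_j|\le1+C\sqrt\Theta$. This gives directly
$$|v_i^T\bar Gx|\le C\omega_j|v_i|\sqrt{r/n}+C\delta(1+\omega_j).$$
Sum over $i$ by Cauchy–Schwarz, using $\sum J_i\le8\kappa$ and $T/n\le\varepsilon$. We obtain $|h^T\bar Gx|\le C\omega_j\sqrt\varepsilon+CT\delta$.

Property 2 gives $\sum_j\omega_j^2\le2\langle\Theta\rangle$. Summing over $j$ therefore yields
$$|h^T\nabla\bar L(\theta)|^2=|h^T\bar Hx|^2\le C(k+1)\varepsilon\langle\Theta\rangle+CT^4\delta^2.$$
The right side does not depend on $h$ or $\theta$. Taking expectations proves (b).

For (1), let $p(\tilde M)$ be the Frobenius projection of $\bar M$ onto the polynomials in $\tilde M$ of degree below $T$. This choice is equivariant, so $\mathbb E(\bar M-p(\tilde M))^2$ is a multiple of the identity. Combine (a) with the case $k=0$ of (b). ∎

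## B Proof of Theorem 2

We may again assume that $T$ is large. In this appendix $W=\tilde M-M$, and $\Pi_x$ is the spectral projection of $\tilde M$ onto $[x-\eta,x+\eta]$. The next lemma is a form of eigenstate thermalization (compare Cipolloni, Erdős and Schröder, 2021) that holds for all vectors in a window and for every bounded $M$.

**Lemma 2.** *For fixed $M$ with $\|M\|\le1$, small $\eta$ and $n\ge\eta^{-6}$,*
$$\mathbb E\sup_x\|\Pi_x(M-f(\tilde M))\Pi_x\|\le C\eta^{1/6}.$$

*Proof. Step 1: regularity.* This step adapts a computation of Biane (1997). Let $S=(z-\tilde M)^{-1}$, $\tilde m(z)=\frac1n\operatorname{tr}S$, $m=\mathbb E\tilde m$ and $\omega=z-m$. Write $y=\operatorname{Im}z\in[\eta/2,2]$ and $\nu=\operatorname{Im}\omega\ge y$.

Gaussian integration by parts gives
$$(\omega-M)\mathbb ES=I+\mathbb E[(\tilde m-m)S]+\tfrac1n\mathbb ES^2.$$
The Poincaré inequality gives $\operatorname{Var}\tilde m\le C/(n^2y^4)$. Hence
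$$m=\tfrac1n\operatorname{tr}(\omega-M)^{-1}+e(z),\qquad|e(z)|\le C/(ny^4)\le C\eta y.\tag{9}$$
For $y\in[\eta,1]$, Cauchy's estimate gives $|e'|\le C\eta$.

Let $\alpha=\frac1n\operatorname{tr}|\omega-M|^{-2}$ and $m_2=\frac1n\operatorname{tr}(\omega-M)^{-2}$. The imaginary part of (9) gives $1-\alpha\ge y/(2\nu)$, so $|m_2|\le\alpha<1$. Moreover,
$$\operatorname{Re}(1-m_2)=1-\alpha+\tfrac{2\nu^2}{n}\operatorname{tr}|\omega-M|^{-4}\ge1-\alpha+2\nu^2\alpha^2/\kappa\ge cy^{2/3}.$$
For the last inequality, consider $\alpha\le1/2$ and $\alpha>1/2$ separately. Differentiating (9) gives $m'(1-m_2)=e'-m_2$, so $|m'|\le Cy^{-2/3}$. Therefore $x\mapsto m(x+i\eta)$ is bounded and $1/3$-Hölder, with uniform constants.

By Gaussian concentration and a net of mesh $c\eta^3$, outside an event of probability $Ce^{-cn}$ we have
$$\|\tilde M\|\le\beta,\qquad|(\tilde m-m)(x+i\eta)|\le\eta\quad\text{for all }|x|\le\beta+2.\tag{10}$$

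*Step 2: a rank-one change of measure.* Fix $x\in\eta\mathbb Z$ with $|x|\le\beta+1$, and fix $t=\pm\sqrt\eta$. Given $\tilde M$, draw a Gaussian vector $w$ with density
$$\varphi_x(\tilde M,w)=C_*\,|\det(x+i\eta-\tilde M)|\exp\Big(-\frac{n}{2\eta^{4/3}}\big(|(\tilde M-x)w|^2+\eta^2|w|^2\big)\Big),$$
where $C_*$ depends only on $n,d,\eta$. Put $v=w/|w|$ and $M'=\tilde M+tvv^T$. Then $(M'-x-t)w=(\tilde M-x)w$.

Let $\rho$ be the density of $\tilde M$, and define
$$\Xi=\frac{\rho(M')\,\varphi_{x+t}(M',w)}{\rho(\tilde M)\,\varphi_x(\tilde M,w)}=e^{-\frac n4(2t\,v^TWv+t^2)}\,\frac{|\det(x+t+i\eta-M')|}{|\det(x+i\eta-\tilde M)|}.$$
For fixed $w$, the map $\tilde M\mapsto M'$ is a translation, so $\mathbb E\Xi=1$. By Markov's inequality, outside an event of probability $C\eta^{-1}e^{-n\eta}$,
$$\mathbb E[\Xi\mid\tilde M]\le e^{n\eta}\quad\text{for all these }x,t.\tag{11}$$

Assume (10) and (11). Replacing $M'$ by $\tilde M$ in the upper determinant changes it by a factor of at most $1+|t|/\eta$. The derivative of $\frac1n\log|\det(x+i\eta-\tilde M)|$ in $x$ is $\operatorname{Re}\tilde m(x+i\eta)$. Step 1 therefore gives
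$$\tfrac1n\log\Xi\ge\tfrac t2\big(2\operatorname{Re}m(x+i\eta)-v^TWv\big)-C\eta^{2/3}.\tag{12}$$

*Step 3: all approximate eigenvectors.* We have $\mathbb E[|w|^2\mid\tilde M]=\eta^{1/3}|\operatorname{Im}\tilde m(x+i\eta)|\le C\eta^{1/3}$. So a centered ball $\mathcal B$ of radius $C\eta^{1/6}$ contains $w$ with conditional probability at least $1/2$.

Let $v_0$ be any unit vector with $|(\tilde M-x)v_0|\le2\eta$. Shifting the Gaussian density and using the symmetry of $\mathcal B$ gives
$$\mathbb P(w\in v_0+\mathcal B\mid\tilde M)\ge\tfrac12e^{-\frac52n\eta^{2/3}}.$$
On this event, $|v^TWv-v_0^TWv_0|\le C\eta^{1/6}$. Comparing (11) and (12), for both signs of $t$, yields
$$|v_0^TWv_0-2\operatorname{Re}m(x+i\eta)|\le C\eta^{1/6}.$$

Every unit vector in the range of some $\Pi_{x'}$ is such a $v_0$, with $x$ the grid point nearest to $x'$. On that window, $\lambda-f(\lambda)=2\operatorname{Re}\tilde m(\lambda+i\eta)$ is within $C\eta^{1/3}$ of $2\operatorname{Re}m(x+i\eta)$. Hence $|v_0^T(M-f(\tilde M))v_0|\le C\eta^{1/6}$. The exceptional events contribute negligibly, because $\|f(\tilde M)\|\le\|\tilde M\|+C/\eta$. ∎

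**The gradient.** The vector $g^\circ$ comes from Stein's unbiased estimate of the noise $\xi=\tilde g-g$. Condition on $(H,\tilde M)$ and work in an eigenbasis of $\tilde M$, where $\xi\sim N(0,I/n)$. Put $w_i=g_i^2+1/n$. For polynomials $p$ of degree below $T$, regarded as functions on the spectrum, define
$$\|p\|_w^2=\sum_iw_ip(\lambda_i)^2,\qquad\Psi(p)=\sum_ip(\lambda_i)(\xi_i\tilde g_i-1/n).$$
If $P$ projects onto $\mathcal K_T$, then $|g^\circ-Pg|=\sup_p|\Psi(p)|/|p(\tilde M)\tilde g|$. Since $\mathbb E\Psi(p)^2\le2\|p\|_w^2/n$, the squared dual norm of $\Psi$ has mean at most $2T/n$.

Call $i$ *bad* if $\tilde g_i^2<T^{-4}w_i$. A Gaussian variable with second moment one has uniformly bounded density on $[-1/2,1/2]$, so each $i$ is bad with probability at most $CT^{-2}$. The form $\sum_{i\text{ bad}}w_ip(\lambda_i)^2$ therefore has expected trace at most $C/T$ relative to $\|\cdot\|_w^2$. Except with probability $C/T$, it follows that
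$$|p(\tilde M)\tilde g|^2\ge\tfrac12T^{-4}\|p\|_w^2\quad\text{for all }p.$$

Since $|Pg|\le1$, we have $|\hat g-Pg|\le\min(2,|g^\circ-Pg|)$. Thus
$$\mathbb E|\hat g-Pg|^2\le CT^5/n+C/T\le C/T.$$
Both $\hat g$ and $P$ are functions of the data, so Jensen's inequality lets us replace $g$ by $\bar g$. Theorem 1(b) with $k=0$ then gives $\mathbb E|\hat g-\bar g|^2\le C\log T/T$.

**The Hessian.** For symmetric $X$, define
$$\mathcal A(X)=\frac1\eta\int\chi\Big(\frac{\tilde M-x}{\eta}\Big)X\,\chi\Big(\frac{\tilde M-x}{\eta}\Big)dx.$$
This map multiplies $X_{ij}$ by $(\chi*\chi)((\lambda_i-\lambda_j)/\eta)$, so it fixes $f(\tilde M)$. Since $\int\chi^2=1$, it satisfies $\|\mathcal A(X)\|\le\sup_x\|\Pi_xX\Pi_x\|$. With $u=\bar g-\hat g$, identity (2) gives
$$(\bar M-\hat M)_{ij}=\mathcal A\big(\bar M-f(\tilde M)\big)_{ij}+\Gamma(\lambda_i-\lambda_j)(u_i\tilde g_j-\tilde g_iu_j).$$
Bound the first matrix by Jensen's inequality and Lemma 2. Bound the second in Frobenius norm, using $|\Gamma|\le C/\eta$. This gives
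$$\mathbb E\|\bar M-\hat M\|\le C\eta^{1/6}+C\eta^{-1}\sqrt{\log T/T}\le CT^{-1/15}.$$
Together with the gradient bound and $\mathbb E|\bar L(0)-\tilde L(0)|\le Cn^{-1/2}$, this proves the landscape bound.

Finally, $f$ and $\Gamma$ have derivatives bounded by $C\eta^{-2}$. By Jackson's theorem, we can replace them on $[-2\|\tilde M\|,2\|\tilde M\|]$ by polynomials of degree below $T$, the second one odd, with error $C\|\tilde M\|T^{-1/5}$. The correction term then becomes a symmetric combination of matrices $(\tilde M^a\hat g)(\tilde M^b\tilde g)^T$ and their transposes, with $a,b<T$. Since $\hat g\in\mathcal K_T$, its range lies in $\mathcal K_{2T}$. ∎

## C Proof of Theorem 3

Let $N=8T$, $\gamma^2=512$, $t=c_0/N$ and $d=\lfloor tn\rfloor$, where $c_0$ is a small absolute constant. Divide $[-1/2,1/2]$ into $N$ equal cells, and let $O$ be the union of the odd-numbered ones.

Take $L(0)=0$. Let $M$ have equally spaced eigenvalues $a_i$ in this interval and a Haar-distributed eigenbasis. In that basis, let $g_i=\pm\gamma n^{-1/2}1_O(a_i)$ with independent uniform signs. This prior is invariant, and $\|H\|\le1$ for small $c_0$.

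We use asymptotic freeness and subordination (Voiculescu, 1991; Biane, 1998) in the following form. For bounded continuous $\phi,\psi$, as $n\to\infty$,
$$\tfrac1d\operatorname{tr}\phi(M)\psi(\tilde M)\to\mathbb E\,\phi(a)\psi(x)\quad\text{in probability}.$$
Here $a$ is uniform on $[-1/2,1/2]$, and
$$\mathbb E[(z-x)^{-1}\mid a]=(z-tG(z)-a)^{-1},\qquad G(z)=\mathbb E(z-x)^{-1}.$$
Averaging over $a$ shows that $|\operatorname{Im}G|\le\pi$, so $x$ has density at most one. The convergence therefore extends to indicators of finite unions of intervals. Plancherel's theorem also gives $\int|G(u+i\delta)|^2du\le2\pi^2$ for every $\delta>0$.

Taking $z=a+i\delta$ gives
$$\mathbb E\Big[\frac{(x-a)^2}{(x-a)^2+\delta^2}\,\Big|\,a\Big]=\operatorname{Re}\frac{-tG(z)}{i\delta-tG(z)}\le\frac{t|G(z)|}{\delta}.$$
Hence $\mathbb P(|x-a|>\delta)\le Ct/\delta$. Let $\epsilon$ be the probability that $x$ is outside the cell of $a$. Choosing $\delta=\sqrt{t/N}$ gives $\epsilon\le Ct/\delta+2N\delta\le C\sqrt{c_0}$. Fix $c_0$ so that $\epsilon\le\gamma^{-4}$.

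Let $\xi=\tilde g-g$, and let $I$ be a finite union of intervals. Given $(M,\tilde M)$, the following quadratic forms have variance $O(1/n)$. So, in probability and in mean,
$$|1_I(\tilde M)\xi|^2\to t\,\mathbb P(x\in I),\qquad|1_I(\tilde M)g|^2\to t\gamma^2\,\mathbb P(x\in I,\,a\in O),\qquad\xi^T1_I(\tilde M)g\to0.\tag{13}$$

Put $\Pi=1_O(\tilde M)$ and $|u|_*^2=\gamma^{-2}|\Pi u|^2+|u-\Pi u|^2\le|u|^2$. We have $g-\Pi\tilde g=(g-\Pi g)-\Pi\xi$. Jensen's inequality and (13) give
$$\mathbb E|\bar g-\Pi\tilde g|_*^2\le t(\gamma^2\epsilon+\gamma^{-2})+o(1)\le t/256+o(1).\tag{14}$$

Call a cell $I$ *good* if $\mathbb P(a\in I,\,x\in I)\ge1/(2N)$. At most $2N\epsilon\le N/8$ cells are not good. By (13), with probability tending to one, every good cell satisfies $|1_I(\tilde M)\tilde g|_*^2\ge t/(4N)$.

Group the cells into $N/2$ adjacent pairs. For any polynomial $p$ of degree below $T$, the function $p-1/2$ changes sign within at most $N/8$ pairs. At least $N/4$ pairs therefore consist of good cells and contain no sign change. In each such pair, $|p-1_O|\ge1/2$ throughout one of the two cells. Consequently, with probability tending to one,
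$$|p(\tilde M)\tilde g-\Pi\tilde g|_*^2\ge t/64\quad\text{for all such }p.$$
On this event, $\operatorname{dist}(\bar g,\mathcal K_T)^2\ge t/128-|\bar g-\Pi\tilde g|_*^2$. By (14), the expected squared distance is at least $t/256-o(1)$, and $t=c_0/(8T)$. ∎

## D Justification of the Assumptions

**The earlier hypotheses exclude overfitting.** Equations (21) and (22) of [GAM] state that the minimizers satisfy $\mathbb E[\tilde\theta^*\mid\theta^*]=\theta^*$ and $\mathbb E[\theta^*\mid\tilde\theta^*]=\tilde\theta^*$. With finite second moments, these give $\mathbb E|\theta^*|^2=\mathbb E\,\theta^{*T}\tilde\theta^*=\mathbb E|\tilde\theta^*|^2$. Hence $\tilde\theta^*=\theta^*$ almost surely.

**The earlier rescaling is covered in both models.** If the prior has $g=0$ and constant $L(0)$, then $\bar M=\mathbb E[M\mid\tilde M]$, whose eigenvalues are the entries $D_i$ of the map in [GAM]. Theorem 1(a) approximates them by a polynomial. In model (G), Theorem 2 gives $\mathbb E\max_i|D_i-f(\lambda_i)|\le CT^{-1/15}$.

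**A noise assumption is necessary.** Let $N$ be large and odd, and tile the line by cells of length $1/N$ centered at the points $j/N$. Draw $\mu_i$ uniformly from $\{2,3\}$. Then draw $\lambda_i$ uniformly from the cells inside $[\mu_i-1,\mu_i+1]$ whose index $j$ has the parity of $\mu_i$. Do this independently for each $i$, so that $\mathbb E[\lambda_i\mid\mu_i]=\mu_i$.

Give $M$ and $\tilde M$ these eigenvalues in a common Haar-distributed basis, and let both losses have minimum zero at the origin. This model is unbiased and has all the independence and symmetry properties assumed in [GAM]. Since $\lambda_i$ reveals $\mu_i$, the rescaling alternates between 2 and 3 on consecutive cells of $[2,3]$. For large $d$, the sign-change argument of Appendix C shows that every polynomial of degree below $N/10$ has normalized squared error bounded below by an absolute constant. As $N$ is arbitrary, those hypotheses alone give no uniform rate.
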